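\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{rem}[definition]{Remark}
\newtheorem{ex}[definition]{Example}

\def\hil{{\mathcal H}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\N{{\mathcal N}}
\def\bZ{\mathbb{Z}}
\def\bL{\mathbb{L}}
\def\bE{\mathbb{E}}
\def\ep{\varepsilon}
\def\ol{\overline}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Factorization of finite order and the strong converse exponent of quantum hypothesis testing for correlated states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mosonyi and Ogawa gave two sufficient conditions for the strong converse exponent of two sequences of quantum states to equal their Hoeffding anti-divergence. We introduce a weaker factorization property that is still sufficient, and that is also necessary whenever the regularized R\'enyi divergences are finite. It determines the exponent for every pair of $C^*$-finitely correlated states satisfying the usual support condition.

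Our main application is to translation-invariant few-body interactions with sufficiently fast power-law decay, in any lattice dimension and at arbitrary positive temperatures. The null hypothesis may be a local Gibbs state or any KMS state, and the alternative is a local Gibbs state. We prove the formula on an interval of rates which, for inequivalent interactions, reaches strictly into the region where the exponent is positive. For two local Gibbs states we prove it at all rates if the alternative is sufficiently hot compared to the null hypothesis. These results are stable under boundary perturbations of the null hypothesis, and in this generality a restriction on the rate is unavoidable.
\end{abstract}

\section{Introduction}

Consider a sequence of finite-dimensional quantum systems of volumes $v_n\to+\infty$. The state of the $n$-th system is either $\rho_n$ (null hypothesis) or $\sigma_n$ (alternative hypothesis), and we assume throughout that $\supp\rho_n\subseteq\supp\sigma_n$. A \emph{test} is an operator $0\le T\le I$. It accepts the null hypothesis correctly with probability $\Tr\rho_nT$ and wrongly with probability $\Tr\sigma_nT$. When the second probability is forced to decay too fast, the first one decays as well. This trade-off is measured by
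\begin{equation}\label{sn}
s_n(r):=-\frac1{v_n}\log\max\{\Tr\rho_nT:\ 0\le T\le I,\ \Tr\sigma_nT\le e^{-v_nr}\},\qquad r\ge0,
\end{equation}
whose limit, if it exists, is the \emph{strong converse exponent}. The expected answer is the \emph{Hoeffding anti-divergence},
\begin{equation}\label{main}
\lim_{n\to+\infty}s_n(r)=H_r^*(\rho\|\sigma):=\max\Big\{0,\ \sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[r-\ol D_\alpha\big]\Big\},
\end{equation}
where $\ol D_\alpha:=\limsup_nD_\alpha^*(\rho_n\|\sigma_n)/v_n$ and $D^*_\alpha$ is the sandwiched R\'enyi divergence \cite{MDSFT,WWY}. The right-hand side is positive exactly when $r>\ol D_1:=\inf_{\alpha>1}\ol D_\alpha$.

Mosonyi and Ogawa proved \eqref{main} for i.i.d.\ states in \cite{MO1}, and extended it in \cite{MO2} in two ways. The first requires that both $\omega=\rho$ and $\omega=\sigma$ satisfy, for some constant $\eta$,
\begin{equation}\label{oldfact}
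\eta^{-k}\omega_m^{\otimes k}\otimes\omega_l\le\omega_{km+l}\le\eta^k\omega_m^{\otimes k}\otimes\omega_l .
\end{equation}
This holds for Gibbs states of finite-range interactions on a chain \cite{HMO}. The second requires that $\ol D_\alpha$ exists as a limit, is differentiable in $\alpha$, and is unchanged by a suitable pinching. Later work has covered i.i.d.\ states in infinite dimension \cite{M,HM,JL}, fermionic quasi-free states with several modes per site \cite{MM}, and composite alternatives under additional assumptions \cite{FH}. The information spectrum formula of \cite{NH} applies to all sequences, but it does not express the exponent by R\'enyi divergences.

Less is known for interacting systems in dimension $\nu\ge2$. Stein's lemma holds for an ergodic state against a local Gibbs state \cite{Sagawa}, and second-order asymptotics are available at high temperature \cite{DPR}. Operator inequalities like \eqref{oldfact}, with constants subexponential in the volume, hold at high temperature \cite{JPT}, but Pettinari has shown that they can fail at low temperature \cite{Pettinari}. Differentiability fails at first-order phase transitions. Thus neither condition of \cite{MO2} is available for general interactions at low temperature.

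Here we introduce a property of the pair $(\rho,\sigma)$, \emph{factorization of order $\alpha$}, and prove the following.
\begin{enumerate}
\item Factorization of every order implies \eqref{main} for all $r$. If all $\ol D_\alpha$ are finite, then the converse also holds, and factorization of a single order $\alpha$ implies \eqref{main} for $r\le\ol D_\alpha$ (Theorem \ref{thm:main}). Each of the two conditions of \cite{MO2} implies factorization of every order.
\item The exponent exists for every pair of $C^*$-finitely correlated states satisfying the support condition. It is given by \eqref{main} if $\rho$ is ergodic, and by the minimum of \eqref{main} over the ergodic components of $\rho$ in general (Theorem \ref{thm:fcs}).
\item Let $\rho$ be a local Gibbs state or a KMS state, and $\sigma$ a local Gibbs state, of two translation-invariant few-body interactions on $\bZ^\nu$, at arbitrary positive temperatures. For pair interactions we need decay exponents larger than $2\nu$ and $\nu$, respectively. Then the pair factorizes of some order $\alpha_0>1$, so \eqref{main} holds for $r\le\ol D_{\alpha_0}$. Moreover, $\ol D_{\alpha_0}>\ol D_1$ unless the interactions are equivalent. If $\rho$ is a local Gibbs state and $\sigma$ is sufficiently hot, then \eqref{main} holds for all $r$ (Theorem \ref{thm:gibbs}).
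\end{enumerate}
The third result needs neither decay of correlations nor uniqueness of the phase, and it allows boundary perturbations of the null hypothesis. Example \ref{ex:large} shows that in this generality the exponent need not exist at large rates. We make no claim about large rates for two unperturbed low-temperature states.

Section \ref{sec:prel} lists the known facts that we use. In Section \ref{sec:relaxed} we relax the testing problem by measuring the type II error in a weighted Schatten norm. Section \ref{sec:sc} contains the general theorem and Section \ref{sec:ex} the applications. The main step for Gibbs states is that a local change of the interaction changes the relaxed success probability only by a bounded factor, at any temperature. This is proved in the Appendices, by combining the KMS condition with a bound on the growth of supports under the dynamics.

\section{Preliminaries}\label{sec:prel}

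We always restrict the Hilbert space to the support of the alternative state, which is therefore invertible. We write $\norm{\cdot}_p$ for the Schatten norms and $\norm{\cdot}$ for the operator norm. The parameters $\alpha\in[1,+\infty)$ and $u\in[0,1)$ are always related by $u=(\alpha-1)/\alpha$. For states $\rho,\sigma$ and an operator $X$, let
\[
\norm{X}_{u,\sigma}:=\|\sigma^{-u/2}X\sigma^{-u/2}\|_{1/(1-u)},\qquad
F(u|\rho\|\sigma):=\log\norm{\rho}_{u,\sigma}=uD_\alpha^*(\rho\|\sigma).
\]
The function $F$ is additive under tensor products, convex and non-decreasing in $u$, and zero at $u=0$ \cite[Sec.~III]{MO2}. For a channel $\Gamma$ and $X\ge0$ we have $\norm{\Gamma(X)}_{u,\Gamma(\sigma)}\le\norm{X}_{u,\sigma}$ \cite{Beigi,FL}. The i.i.d.\ theorem \cite{MO1} states that \eqref{main} holds for all $r\ge0$ when $\rho_n=\rho_1^{\otimes n}$, $\sigma_n=\sigma_1^{\otimes n}$ and $v_n=n$.

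If $\widehat\rho$ is the pinching of $\rho$ by the spectral projections of $\sigma$, and $\sigma$ has $l$ different eigenvalues, then $\rho\le l\widehat\rho$ \cite{Hayashi}. The Araki--Lieb--Thirring inequality \cite{ALT} says that
\begin{equation}\label{ALT}
\Tr(BAB)^{xy}\le\Tr(B^xA^xB^x)^y,\qquad A,B\ge0,\quad x\ge1,\quad y>0.
\end{equation}

Finally, let $G$ be finite, convex and non-decreasing on $[0,1)$, and let $x_u\ge0$ be a subgradient of $G$ at $u\in(0,1)$. For $r\ge0$ and $x:=\min\{r,x_u\}$,
\begin{equation}\label{legendre}
\sup_{0\le w<1}\{wx-G(w)\}+u(r-x)=\max_{0\le w\le u}\{wr-G(w)\}.
\end{equation}
Indeed, for $r\le x_u$ the values $w>u$ do not contribute to the supremum, and for $r\ge x_u$ both sides equal $ur-G(u)$.

\section{R\'enyi divergences and relaxed tests}\label{sec:relaxed}

\subsection{Definitions and one-shot bounds}

For $0<u\le1$ and $t\ge0$, define
\[
\beta_u(T|\sigma):=\Tr(\sigma^{u/2}T\sigma^{u/2})^{1/u},\qquad
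p_u(t|\rho\|\sigma):=\max\{\Tr\rho T:\ 0\le T\le I,\ \beta_u(T|\sigma)\le e^{-t}\}.
\]
We omit the states when they are clear. The case $u=1$ is the ordinary testing problem. For a test $T$ and $0<w\le u$, inequality \eqref{ALT} and $T^{u/w}\le T$ give $\beta_w(T)\le\beta_u(T)$. Hence $p_u\le p_w$.

For $u<1$, the duality of the Schatten norms gives
\begin{equation}\label{duality}
\beta_u(T)^u=\max\{\Tr XT:\ X\ge0,\ \norm{X}_{u,\sigma}\le1\},\qquad
F(u)=\max_{t\ge0}\{ut+\log p_u(t)\}.
\end{equation}
For the second identity, note that $\Tr\rho T\le\norm{\rho}_{u,\sigma}\beta_u(T)^u$, with equality for some non-zero $T\ge0$, which can be rescaled to a test. It follows that
\begin{equation}\label{upper}
p_u(t)\le e^{F(w)-wt},\qquad 0\le w\le u,\quad w<1.
\end{equation}
Multiplying a test by $e^{-u(t-x)}$ shows that
\begin{equation}\label{lower}
p_u(t)\ge e^{-u(t-x)}p_u(x)\ge e^{-u(t-x)}p_1(x),\qquad 0\le x\le t.
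\end{equation}

The next lemma shows that \eqref{lower} is essentially tight. The proof groups eigenvalues as in \cite{TH}. For a related use of the triangle inequality for square roots of positive operators, see \cite[Lemma 3.8]{GJL}.

\begin{lemma}\label{lem:oneshot}
For $0<u<1$ there is a constant $C_u$, depending only on $u$, such that
\[
p_u(t)\le C_u(1+t)^2\max_{0\le x\le t}e^{-u(t-x)}p_1(x),\qquad t\ge0.
\]
\end{lemma}
\begin{proof}
Let $q$ denote the maximum, so that $q\ge e^{-ut}$, and let $T$ be optimal for $p_u(t)$. Put
\[
\omega:=e^t(\sigma^{u/2}T\sigma^{u/2})^{1/u},\qquad A:=e^{-ut/2}\sigma^{-u/2}\omega^{u/2}.
\]
Then $\Tr\omega\le1$ and $AA^*=T$. For $a\in\bZ$, let $P_a$ and $Q_a$ be the spectral projections of $\sigma$ and $\omega$ for the interval $(e^{-a-1},e^{-a}]$. Then $A=\sum_{j\in\bZ}A_j$, where $A_j:=\sum_aP_{a+j}AQ_a$. The summands of $A_j$ have orthogonal supports and orthogonal ranges, so
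\[
\norm{A_j}^2=\max_a\norm{P_{a+j}AQ_a}^2\le e^{1-u(t-j)}.
\]
Both for $B=A_j$ and for $B=\sum_{i\ge j}A_i$,
\begin{equation}\label{piece}
\Tr\sigma BB^*=\sum_a\|\sigma^{1/2}BQ_a\|_2^2
\le e^{-ut}\sum_ae^{-(1-u)(a+j)}\Tr\omega^uQ_a\le e^{1-u(t-j)}e^{-j},
\end{equation}
where we used $\omega^uQ_a\le e^{(1-u)(a+1)}\omega Q_a$.

Thus $e^{u(t-j)-1}A_jA_j^*$ is a test with type II error at most $e^{-j}$. This gives $\Tr\rho A_jA_j^*\le eq$ for $0\le j\le t$. For $j<0$ the norm bound gives $\Tr\rho A_jA_j^*\le e^{1+uj}q$. The remainder $B:=\sum_{j>t}A_j$ satisfies
\[
\norm B\le1+\sum_{j\le t}\norm{A_j}\le c_u:=1+\frac{\sqrt e}{1-e^{-u/2}},
\]
and $\Tr\sigma BB^*\le e^{1-t}$ by \eqref{piece}. Hence $\Tr\rho BB^*\le c_u^2p_1(t)\le c_u^2q$. The assertion follows from
$p_u(t)^{1/2}=\|\rho^{1/2}A\|_2\le\|\rho^{1/2}B\|_2+\sum_{j\le t}\|\rho^{1/2}A_j\|_2$.
\end{proof}

\subsection{Asymptotic quantities}

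For sequences $\rho=\{\rho_n\}$ and $\sigma=\{\sigma_n\}$, let
\[
F_n(u):=\frac1{v_n}F(u|\rho_n\|\sigma_n),\qquad \ol F:=\limsup_nF_n,\qquad
h_u(r):=\sup_{0\le w\le u}\{wr-\ol F(w)\}.
\]
Then $H_r^*=\sup_{u<1}h_u(r)$. We call the pair \emph{finite} if $\ol D_\alpha<+\infty$ for all $\alpha\in(1,+\infty)$. In that case $\ol F$ is convex and continuous on $[0,1)$. The pair is finite, for instance, if $\sigma_n\ge e^{-Cv_n}I$.

Let $s_{n,u}(r):=-v_n^{-1}\log p_u(v_nr|\rho_n\|\sigma_n)$, so that $s_n=s_{n,1}$. By \eqref{lower}, $s_{n,u}$ is non-decreasing and Lipschitz with constant $u$. In particular, $\liminf_ns_n(r)$ and $\limsup_ns_n(r)$ are the lower and upper strong converse exponents of \cite{MO2}. By \eqref{upper}, \eqref{lower} and Lemma \ref{lem:oneshot}, for fixed $u\in(0,1)$ and $r\ge0$,
\begin{align}
s_n(r)\ge s_{n,u}(r)&\ge wr-F_n(w),\qquad 0\le w\le u,\label{converse}\\
s_{n,u}(r)&=\min_{0\le x\le r}\{s_n(x)+u(r-x)\}+o(1).\label{envelope}
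\end{align}

\section{The strong converse exponent for general sequences}\label{sec:sc}

\subsection{Pairs with factorization of order $\alpha$}

A completely positive map $\Gamma$ is an \emph{$\alpha$-contraction from $\sigma$ to $\sigma'$} if
\[
\Tr\Gamma(X)\le\Tr X\quad\text{and}\quad\norm{\Gamma(X)}_{u,\sigma'}\le\norm{X}_{u,\sigma}\qquad\text{for all }X\ge0.
\]
Such maps are closed under composition and convex combination.

\begin{definition}\label{def:fact}
The pair $(\rho,\sigma)$ has \emph{factorization of order} $\alpha>1$ if the following holds for every $\ep\in(0,1)$, all sufficiently large $m$, and all sufficiently large $n$ (depending on $m$). With $k:=\lceil(1-\ep)v_n/v_m\rceil$, there is an $\alpha$-contraction $\Gamma$ from $\sigma_n$ to $\sigma_m^{\otimes k}$ such that
\[
\rho_m^{\otimes k}\le e^{\ep v_n}\Gamma(\rho_n).
\]
\end{definition}

\begin{rem}\label{rem:sub}
A trace non-increasing completely positive map with $\Gamma(\sigma)\le\sigma'$ is an $\alpha$-contraction for every $\alpha$. If $\Gamma(\sigma)=\sigma'$, then $\Gamma$ is a channel and this is data processing. Otherwise, apply data processing to the channel $X\mapsto\Gamma(X)+(\Tr X-\Tr\Gamma(X))\omega$, where the state $\omega$ is proportional to $\sigma'-\Gamma(\sigma)$.

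In particular, partial traces are $\alpha$-contractions, so it is enough to verify Definition \ref{def:fact} with any larger $k$. Taking $\Gamma$ to be $\eta^{-k}$ times a partial trace shows that \eqref{oldfact} implies factorization of every order. Only the lower bound for $\rho$ and the upper bound for $\sigma$ are needed for this.
\end{rem}

Maps with $\Gamma(\sigma)\le\sigma'$ and $\Gamma(\rho)\ge\rho'$ define the relative submajorization of Renes \cite{Renes}, which was related to the i.i.d.\ strong converse exponent in \cite{PVW}. Passing to $\alpha$-contractions is what will allow us to treat low temperatures.

\begin{lemma}\label{lem:equiv}
Fix $\alpha>1$ and consider the following statements.
\begin{enumerate}
\item[(a)] The pair has factorization of order $\alpha$.
\item[(b)] With $\ep,m,n,k$ quantified as in Definition \ref{def:fact},
$p_u(t|\rho_m^{\otimes k}\|\sigma_m^{\otimes k})\le e^{\ep v_n}p_u(t|\rho_n\|\sigma_n)$ for all $t\ge0$.
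\item[(c)] $\lim_ns_{n,u}(r)=h_u(r)$ for all $r\ge0$.
\end{enumerate}
Then (a) and (b) are equivalent. They imply (c), and they imply that $F_n(w)$ converges in $[0,+\infty]$ for every $w\le u$. For a finite pair, all three statements are equivalent.
\end{lemma}
\begin{proof}
Write $\rho':=\rho_m^{\otimes k}$ and $\sigma':=\sigma_m^{\otimes k}$.

(a)$\Rightarrow$(b). If $T$ is a test, then so is $\Gamma^*(T)$. By \eqref{duality}, $\beta_u(\Gamma^*(T)|\sigma_n)\le\beta_u(T|\sigma')$, and by assumption $\Tr\rho'T\le e^{\ep v_n}\Tr\rho_n\Gamma^*(T)$.

(b)$\Rightarrow$(a). Let $\widehat\rho$ be the pinching of $\rho'$ by $\sigma'$, so that $\rho'\le(k+1)^{\operatorname{rank}\sigma_m}\widehat\rho$. Let $P_0:=I$, and for $j\ge1$ let $P_j$ be the spectral projection of $\widehat\rho(\sigma')^{-1}$ for $[e^j,e^{j+1})$. For fixed $m$, only $O(k)$ of these are non-zero, and we discard the others. With $q_j:=\Tr\sigma'P_j=\beta_u(P_j|\sigma')$ we have
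\[
\Tr\rho'P_j\ge e^jq_j,\qquad \widehat\rho\le\sum_je^{j+1}\sigma'P_j.
\]
By (b) there are tests $T_j$ with $\beta_u(T_j|\sigma_n)\le q_j$ and $\Tr\rho_nT_j\ge e^{j-\ep v_n}q_j$. The maps $\Gamma_j(X):=(\Tr XT_j)\sigma'P_j/q_j$ are $\alpha$-contractions, because $\Tr XT_j\le q_j^u\norm{X}_{u,\sigma_n}$ and $\norm{\sigma'P_j}_{u,\sigma'}=q_j^{1-u}$. Their average $\Gamma$ satisfies $\rho'\le\mathrm{poly}(k)\,e^{\ep v_n}\Gamma(\rho_n)$. Applying this with $\ep/2$, and tracing out the surplus copies, gives (a).

(b)$\Rightarrow$(c). Fix $\ep$ and a large $m$, and let $G:=(1-\ep)F_m$. Since $kv_m/v_n\to1-\ep$, the i.i.d.\ theorem gives
\[
-\frac1{v_n}\log p_1(v_nx|\rho'\|\sigma')\longrightarrow\sup_{0\le w<1}\{wx-G(w)\}.
\]
By (b), \eqref{lower} and \eqref{legendre},
\begin{equation}\label{block}
\limsup_ns_{n,u}(r)\le\ep+\max_{0\le w\le u}\{wr-(1-\ep)F_m(w)\},\qquad r\ge0.
\end{equation}
For $0<w\le u$, take $r$ to be a subgradient of $G$ at $w$. Then \eqref{converse} and \eqref{block} give $\liminf_nF_n(w)\ge(1-\ep)F_m(w)-\ep$. Hence $F_n(w)\to\ol F(w)$.

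Since $F_m$ is non-decreasing, restricting the maximum in \eqref{block} to a grid of mesh $\delta$ containing $0$ changes it by at most $\delta r$. We may therefore let $m\to+\infty$, then $\ep\to0$, and then $\delta\to0$, to obtain $\limsup_ns_{n,u}(r)\le h_u(r)$. The lower bound follows from \eqref{converse}.

(c)$\Rightarrow$(b) for a finite pair. The functions $F_m$ are monotone and $\ol F$ is continuous, so $F_m\le\ol F+\ep/2$ on $[0,u]$ for large $m$. Also $kv_m\le v_n$ for large $n$. Thus \eqref{upper} gives
\[
-\frac1{v_n}\log p_u(v_nr|\rho'\|\sigma')\ge h_u(r)-\ep/2,\qquad r\ge0.
\]
Let $x_u$ be a subgradient of $\ol F$ at $u$. The functions $s_{n,u}$ are $u$-Lipschitz, so they converge uniformly on $[0,x_u]$. Beyond $x_u$, the function $h_u$ has slope $u$. Hence $s_{n,u}\le h_u+\ep/2$ on all of $[0,+\infty)$ for large $n$, and (b) follows.
\end{proof}

\subsection{A necessary and sufficient condition}

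\begin{thm}\label{thm:main}
Let $\rho,\sigma$ be sequences of states with $\supp\rho_n\subseteq\supp\sigma_n$.
\begin{enumerate}
\item[(i)] If the pair has factorization of every order $\alpha>1$, then every $\ol D_\alpha$, $\alpha>1$, exists as a limit in $[0,+\infty]$, and \eqref{main} holds for all $r\ge0$.
\item[(ii)] If the pair is finite and \eqref{main} holds for all $r\ge0$, then the pair has factorization of every order.
\item[(iii)] If the pair is finite and has factorization of one order $\alpha$, then \eqref{main} holds, with $H_r^*=h_u(r)$, for all $0\le r\le\partial^-\ol F(u)$. Here $\partial^-$ is the left derivative, and $\partial^-\ol F(u)\ge\ol D_\alpha$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) We have $\liminf_ns_n(r)\ge H_r^*$ by \eqref{converse}. Since $s_n$ is $1$-Lipschitz, \eqref{envelope} gives $s_n(r)\le s_{n,u}(r)+(1-u)r+o(1)$. By Lemma \ref{lem:equiv}, the divergences converge and $\limsup_ns_n(r)\le H_r^*+(1-u)r$. Now let $u\to1$.

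(ii) By \eqref{lower}, $\limsup_ns_{n,u}(r)\le H_x^*+u(r-x)$ for all $x\in[0,r]$. By \eqref{legendre}, the right-hand side equals $h_u(r)$ for a suitable $x$. Together with \eqref{converse}, this proves (c) of Lemma \ref{lem:equiv}.

(iii) Let $r<\partial^-\ol F(u)$. The concave function $w\mapsto wr-\ol F(w)$ attains its maximum over $[0,1)$ at some $w<u$, so $H_r^*=h_u(r)=wr-\ol F(w)$. Let $x_n$ be a minimizer in \eqref{envelope}. By Lemma \ref{lem:equiv} and \eqref{converse},
\[
H_r^*+o(1)=s_n(x_n)+u(r-x_n)\ge H_r^*+(u-w)(r-x_n)+o(1).
\]
Hence $x_n\to r$, and therefore $s_n(r)\to H_r^*$. The endpoint follows from Lipschitz continuity, the case $r=0$ being trivial. Finally, $\partial^-\ol F(u)\ge\ol F(u)/u=\ol D_\alpha$ by convexity.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Finitely correlated states}

A $C^*$-finitely correlated state on a spin chain with one-site Hilbert space $\hil$ is given by a finite-dimensional $C^*$-algebra $\mathcal C$, a unital completely positive map $\bE:\B(\hil)\otimes\mathcal C\to\mathcal C$, and a state $\varphi$ on $\mathcal C$. Writing $\bE_A:=\bE(A\otimes\cdot)$, one requires $\varphi\circ\bE_I=\varphi$ and sets
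\[
\Tr\rho_n(A_1\otimes\dots\otimes A_n):=\varphi\big(\bE_{A_1}\circ\dots\circ\bE_{A_n}(1)\big).
\]
We use the following facts from \cite[Secs.~2--3]{FNW}. The state $\varphi$ can be chosen faithful. If $\rho$ is ergodic, one can also arrange that $\bE_I$ has only scalar fixed points. In general, $\rho=\sum_i\lambda_i\rho^{(i)}$ is a finite convex combination of ergodic $C^*$-finitely correlated states, with $\lambda_i>0$.

These states satisfy the upper bound in \eqref{oldfact}, but not always the lower one \cite{HMO}. We replace the latter by averaging over gaps between blocks, an idea close to the selective decoupling of classical measures in \cite{CJPS}.

\begin{thm}\label{thm:fcs}
Let $\rho,\sigma$ be $C^*$-finitely correlated states with $\supp\rho_n\subseteq\supp\sigma_n$ for all $n$, and let $v_n=n$. Then
\[
\lim_ns_n(r)=\min_iH_r^*(\rho^{(i)}\|\sigma),\qquad r\ge0.
\]
\end{thm}
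\begin{proof}
We have $\max_i\lambda_ip_1(t|\rho^{(i)}_n\|\sigma_n)\le p_1(t|\rho_n\|\sigma_n)\le\max_ip_1(t|\rho^{(i)}_n\|\sigma_n)$, so we may assume that $\rho$ is ergodic.

Let $\Pi:=\varphi(\cdot)1$. Since $\varphi$ is faithful, $\Pi$ is an interior point of the cone of completely positive maps on $\mathcal C$. The means $M_l:=l^{-1}\sum_{j=0}^{l-1}\bE_I^j$ converge to $\Pi$, so $M_l-\Pi/2$ is completely positive for some $l$. Mark the corresponding objects of $\sigma$ with a prime. For some $C\ge1$ the map $C\Pi'-\mathrm{id}$ is completely positive. Hence so is $C\Pi'-M_l'=(C\Pi'-\mathrm{id})\circ M_l'$.

Let $k(m+l)\le n$. Let $\Gamma$ be the channel that keeps $k$ blocks of length $m$, separated by gaps of independent lengths uniformly distributed on $\{0,\dots,l-1\}$, and traces out all other sites. The state $\Gamma(\rho_n)$ is obtained by inserting $M_l$ between consecutive blocks in the formula for $\rho_{km}$. Inserting arbitrary completely positive maps gives a positive functional, and inserting $\Pi$ gives $\rho_m^{\otimes k}$. The same applies to $\sigma$. By multilinearity,
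\[
\Gamma(\rho_n)\ge2^{-k}\rho_m^{\otimes k},\qquad\Gamma(\sigma_n)\le C^k\sigma_m^{\otimes k}.
\]
For $k=\lceil(1-\ep)n/m\rceil$, with $m$ and then $n$ large, both $k(m+l)\le n$ and $(2C)^k\le e^{\ep n}$ hold. By Remark \ref{rem:sub}, the map $C^{-k}\Gamma$ gives factorization of every order, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Gibbs states on a cubic lattice}

Place a $d$-level system, $d\ge2$, at each site of $\bZ^\nu$, and use the maximum distance on the lattice. Let $\A_X$ be the algebra of a finite set $X$. A \emph{$b$-body interaction} on $\bL\subseteq\bZ^\nu$ is a family of self-adjoint operators $\Phi(X)\in\A_X$ that vanish unless $X\subseteq\bL$ and $1\le|X|\le b$. Put
\[
\norm{\Phi}_\kappa:=\sup_x\sum_{X\ni x}(1+\diam X)^\kappa\norm{\Phi(X)},\qquad H_\Lambda^\Phi:=\sum_{X\subseteq\Lambda}\Phi(X).
\]
The inverse temperature is absorbed into $\Phi$. The \emph{local Gibbs state} on $\Lambda$ is proportional to $e^{-H_\Lambda^\Phi}$.

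We use the following standard facts \cite[Secs.~5.3 and 6.2]{BR}. If $\norm\Phi_0<+\infty$, then $\tau_t(A):=\lim_{\Lambda\nearrow\bL}e^{itH^\Phi_\Lambda}Ae^{-itH^\Phi_\Lambda}$ exists in norm on the quasi-local algebra $\A$ of $\bL$. A \emph{KMS state} of $\Phi$ means a $(\tau,1)$-KMS state. For finite $\bL$ it is the local Gibbs state, and no state is KMS for two different dynamics. Let $\Lambda_n:=\{1,\dots,n\}^\nu$ and $v_n:=n^\nu$. For translation-invariant $\Phi$, the pressure $P(\Phi):=\lim_nn^{-\nu}\log\Tr e^{-H^\Phi_{\Lambda_n}}$ exists. It is the maximum of the entropy density minus the energy density over translation-invariant states, and every maximizer is a KMS state.

\begin{thm}\label{thm:gibbs}
Let $\Phi,\Psi$ be translation-invariant $b$-body interactions on $\bZ^\nu$, with $\norm\Phi_\kappa\le J<+\infty$ for some $\kappa>\nu$, and $\norm\Psi_0<+\infty$. Let $\sigma_n$ be the local Gibbs state of $\Psi$ on $\Lambda_n$. Let $\rho_n$ be the restriction to $\Lambda_n$ of any KMS state of a $b$-body interaction $\Phi_n$ on $\bL_n\in\{\Lambda_n,\bZ^\nu\}$, where
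\begin{equation}\label{bc}
\norm{\Phi_n}_\kappa\le J,\qquad\sum_{X\cap\Lambda_n\ne\emptyset}\norm{\Phi_n(X)-\Phi(X)}=o(n^\nu).
\end{equation}
\begin{enumerate}
\item[(i)] The pair has factorization of some order $\alpha_0>1$ that depends only on $\nu,d,b,\kappa,J$ and $\norm\Psi_0$. For $1<\alpha\le\alpha_0$, $\ol D_\alpha$ exists as a limit, and \eqref{main} holds for $0\le r\le\ol D_{\alpha_0}$. In these ranges, neither the divergences nor the exponent depend on the choice of the $\Phi_n$ or of their KMS states.
\item[(ii)] The threshold $\ol D_1$ is the right derivative at $0$ of
\[
g(x):=P\big((1+x)\Phi-x\Psi\big)-(1+x)P(\Phi)+xP(\Psi).
\]
If $\Phi$ and $\Psi$ are inequivalent, meaning that they generate different dynamics, then $\ol D_{\alpha_0}>\ol D_1$.
\item[(iii)] There is a $c>0$, depending only on $\nu,d,b,\kappa,J$, such that if $\bL_n=\Lambda_n$ for all $n$ and $\norm\Psi_0\le c$, then \eqref{main} holds for all $r\ge0$.
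\end{enumerate}
\end{thm}

Condition \eqref{bc} covers the local Gibbs states of $\Phi$, also with bounded boundary fields, and the restrictions of every infinite-volume KMS state of $\Phi$. There is no smallness condition on $J$.

We need one notion and one lemma for the proof. Call a norm-continuous seminorm $q$ on $\A$ \emph{$\gamma$-tempered} if
\[
q(A)\le e^{\gamma|X|}\norm A\qquad\text{for all finite $X$ and all }A\in\A_X.
\]
Let $K=H_\Lambda^\Psi$ for any $b$-body interaction $\Psi$, and let $A\in\A_X$. The $j$-fold commutator of $K$ with $A$ is a sum of operators, each supported on at most $|X|+bj$ sites, whose norms add up to at most $\norm A\prod_{i=0}^{j-1}2\norm\Psi_0(|X|+bi)$. Summing the binomial series gives, for $\gamma$-tempered $q$,
\begin{equation}\label{comm}
q(e^{zK}Ae^{-zK}-A)\le e^{\gamma|X|}\big[(1-y)^{-|X|/b}-1\big]\norm A\qquad\text{if }\ y:=2be^{\gamma b}|z|\norm\Psi_0<1.
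\end{equation}

The following lemma is proved in Appendix \ref{app:kms}.

\begin{lemma}\label{lem:stability}
Let $\kappa>\nu$. There is a constant $c\in(0,1/(2b)]$, depending only on $\nu,d,b,\kappa,J$, with the following property. Let $\Lambda\subseteq\bL$ be finite, and let $\sigma$ be the local Gibbs state on $\Lambda$ of a $b$-body interaction with $\norm\Psi_0\le M$. Here $M>0$, and $M\ge1$ unless $\bL=\Lambda$. Let $\Phi^0,\Phi^1$ be $b$-body interactions on $\bL$ with
\[
\norm{\Phi^0}_\kappa,\norm{\Phi^1}_\kappa\le J,\qquad W:=\sum_X\norm{\Phi^1(X)-\Phi^0(X)}<+\infty,
\]
and assume that no term of $\Phi^1$ meets both $\Lambda$ and its complement. Let $\rho^0$ be the restriction to $\Lambda$ of a KMS state of $\Phi^0$, and let $\rho^1$ be the local Gibbs state of $\Phi^1$ on $\Lambda$. Then for all $u\in(0,1)$ with $u\le c/M$, and all $y\ge0$,
\[
\big|\log p_u(y|\rho^0\|\sigma)-\log p_u(y|\rho^1\|\sigma)\big|\le\log2+(e^b+1)W.
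\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
The pair is finite, since $\sigma_n\ge e^{-Cn^\nu}I$. Take $c$ from Lemma \ref{lem:stability} with $2J$ in place of $J$. For (i), let $M:=\max\{1,\norm\Psi_0\}$, and let $\alpha_0$ correspond to $u_0:=c/M$. For (iii), let $M:=c$. We prove factorization for every $u\in(0,1)$ with $u\le c/M$.

\emph{Local Gibbs states.} Assume first that $\rho_n$ is the local Gibbs state of $\Phi$. Pack $k':=\lfloor n/m\rfloor^\nu$ cubes of side $m$ into $\Lambda_n$. From $H:=H^\Phi_{\Lambda_n}$ and $K:=H^\Psi_{\Lambda_n}$, delete all terms that are not contained in one of these cubes. Call the results $H',K'$, their Gibbs states $\rho',\sigma'$, and let $W$ be the sum of the norms of all deleted terms. Then
\begin{equation}\label{surface}
\lim_m\limsup_nW/n^\nu=0.
\end{equation}
Indeed, the terms of diameter larger than $R$ contribute an amount that tends to zero as $R\to+\infty$. Every other deleted term meets the uncovered region or lies within distance $R$ of the boundary of a cube.

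By \eqref{comm} with $\gamma=0$, we have $\|e^{zK'}(K'-K)e^{-zK'}\|\le2W$ for $0\le z\le u/2$. Differentiating $e^{zK'}e^{-zK}$ therefore gives $\|e^{uK'/2}e^{-uK/2}\|\le e^{uW}$. The partition functions differ by a factor of at most $e^W$, so $\sigma_n^u\le e^{3uW}(\sigma')^u$. Since $\beta_u(T|\sigma)=\Tr(T^{1/2}\sigma^uT^{1/2})^{1/u}$, it follows that $\beta_u(e^{-3uW}T|\sigma_n)\le\beta_u(T|\sigma')$. For $k\le k'$, tests on $k$ of the cubes extend by the identity, and so
\[
p_u(t|\rho_m^{\otimes k}\|\sigma_m^{\otimes k})\le p_u(t|\rho'\|\sigma')\le e^{3W}p_u(t|\rho'\|\sigma_n)\le2e^{(e^b+4)W}p_u(t|\rho_n\|\sigma_n).
\]
The last step is Lemma \ref{lem:stability}. By \eqref{surface}, statement (b) of Lemma \ref{lem:equiv} holds.

\emph{General null hypotheses.} Apply Lemma \ref{lem:stability} with $\Phi^0:=\Phi_n$. Let $\Phi^1$ agree with $\Phi$ on subsets of $\Lambda_n$, agree with $\Phi_n$ on subsets of the complement, and vanish otherwise. Then $W=o(n^\nu)$, by \eqref{bc} and the argument for \eqref{surface}. Thus $s_{n,u}$ differs from its value for the local Gibbs state by $o(1)$, uniformly in $r$, for each admissible $u$. By \eqref{duality} the same is true of $F_n(u)$. Hence (c) of Lemma \ref{lem:equiv} holds with the same function $h_u$, and factorization follows. Theorem \ref{thm:main} now gives (i) and (iii).

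\emph{The threshold.} By (i), we may again take $\rho_n$ to be the local Gibbs state. Then
\[
g(x)=\lim_nn^{-\nu}\log\Tr\exp\big((1+x)\log\rho_n-x\log\sigma_n\big),
\]
and $g$ is convex with $g(0)=0$. Inequality \eqref{ALT} and the Lie--Trotter formula give
\begin{equation}\label{GT}
\ol D_\alpha\ge\frac{g(\alpha-1)}{\alpha-1}\ge g'(0^+).
\end{equation}
For the opposite bound, let $0<u<\lambda$ be small and put $B(z):=e^{zuK}e^{-z\lambda H}e^{-z(uK-\lambda H)}$ for $0\le z\le1/2$. Then
\[
B'(z)=u\,e^{zuK}\big(K-e^{-z\lambda H}Ke^{z\lambda H}\big)e^{-zuK}B(z).
\]
By \eqref{comm}, the seminorm $A\mapsto\|e^{zuK}Ae^{-zuK}\|$ is $(\log2)$-tempered. A second application of \eqref{comm}, to each term of $K$, gives $\norm{B'}\le Cu\lambda n^\nu\norm B$, with $C$ independent of $n,u,\lambda$. Now
\[
\sigma_n^{-u/2}\rho_n^{1/2}=B(1/2)\,e^{(\lambda\log\rho_n-u\log\sigma_n)/2}\,\rho_n^{(1-\lambda)/2}.
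\]
H\"older's inequality with exponents $\infty$, $2/(\lambda-u)$ and $2/(1-\lambda)$ yields
\[
\ol F(u)\le Cu\lambda+(\lambda-u)\,g\Big(\frac u{\lambda-u}\Big).
\]
Dividing by $u$, and letting first $u$ and then $\lambda$ tend to zero, we get $\ol D_1\le g'(0^+)$.

If $\ol D_{\alpha_0}=\ol D_1$, then $g$ is affine on $[0,\alpha_0-1]$ by \eqref{GT}. We conclude by the usual argument for strict convexity of the pressure \cite{Roos}. A maximizer in the variational principle at an interior point is then a maximizer on the whole interval. So it is a KMS state of $\Phi+x(\Phi-\Psi)$ for all these $x$, and the corresponding dynamics coincide. Their generators on local observables are affine in $x$. Hence $\Phi$ and $\Psi$ generate the same dynamics.
\end{proof}

The next example shows that the restriction on $r$ in (i) cannot be removed. The interaction and the counting estimate are those of Pettinari \cite{Pettinari}, who builds on Bouch \cite{Bouch}.

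\begin{ex}\label{ex:large}
Let $\nu=d=2$. Let $N_x$ be the projection onto the occupied state at $x$, and let $S_x$ be the spin flip at $x$. For nearest neighbours put $\Phi(\{x,y\})=\Psi(\{x,y\}):=\lambda(N_xS_y+S_xN_y)$. Fix a corner $o$ of $\Lambda_n$. Let $\rho_n:=S_o\sigma_nS_o$ if $n$ is a power of two, and $\rho_n:=\sigma_n$ otherwise. At most two terms of the Hamiltonian are changed, so \eqref{bc} holds. If $n$ is not a power of two, then $s_n(r)=r$.

Let $n\ge2$ be a power of two and $v:=n^2$. Starting from $o$, the square can be filled, always adding a neighbour of an occupied site, in at least $(v-1)!\,e^{-c_0v}$ different orders, where $c_0$ is an absolute constant (\cite[Lemma 2.5]{Pettinari} and \cite[Lemma 6.2]{Bouch}). The matrix $K=H^\Psi_{\Lambda_n}$ has non-negative entries and annihilates the empty configuration. Keeping only the term of order $v-1$ in $e^{K/2}$, we get, for $\lambda$ large,
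\[
\|\sigma_n^{-1/2}S_o\sigma_n^{1/2}\|\ge\langle\mathrm{full}|e^{K/2}S_o|\mathrm{empty}\rangle\ge(\lambda/2)^{v-1}e^{-c_0v}\ge e^{v/2}.
\]
Thus some rank-one projection $T$ satisfies $\Tr\rho_nT\ge e^v\Tr\sigma_nT$. Since $\Tr\sigma_nT\ge e^{-Cv}$, rescaling $T$ gives $s_n(r)\le r-1$ for all $r\ge C$. Hence $s_n(r)$ does not converge for $r\ge C$.
\end{ex}

\appendices

\section{Growth of supports under the dynamics}\label{app:growth}

The series behind \eqref{comm} converges only for short times. The next lemma replaces it for long real times, at the price of a polynomially small $\gamma$. Lieb--Robinson bounds with tails exponential in the volume were obtained in \cite{MYLZ}. Our proof combines approximation by a circuit, as in \cite{HHKL}, with an interaction picture for the long-range terms, as in \cite{FGCG}.

\begin{lemma}\label{lem:growth}
Let $\kappa>\nu$. There are $a,\theta_0\ge1$, depending only on $\nu,b,\kappa,J$, with the following property. Let $\tau$ be the dynamics of a $b$-body interaction with $\norm\Phi_\kappa\le J$, let $\theta\ge\theta_0$, and let $q$ be $\theta^{-a}$-tempered. Then
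\[
q(\tau_t(A))\le e^{2|X|}\norm A,\qquad A\in\A_X,\quad|t|\le\theta.
\]
\end{lemma}
\begin{proof}
Since $q$ is continuous, it is enough to treat the dynamics of a finite-volume Hamiltonian $H$. Implicit constants below depend only on $\nu,b,\kappa,J$. We call a quantity \emph{negligible} if it is $O(\theta^{-j})$ for every $j$, uniformly in $|t|\le\theta$.

Let $\ell:=(2\kappa+2)/(\kappa-\nu)$, $L:=\lceil\theta^\ell\rceil$ and $R:=L/\theta^2$. Partition the lattice into cubic cells of side $L$. Colour them with $2^\nu$ colours according to the parities of their coordinates. Cells of the same colour then have disjoint $L/2$-neighbourhoods. Call a term \emph{long} if its diameter exceeds $R$. The long terms meeting a given cell have total norm at most
\begin{equation}\label{long}
JL^\nu R^{-\kappa}\le J\theta^{-2}.
\end{equation}
Assign every other term to a cell that it meets, and let $h_B$ be the sum of the terms assigned to the cell $B$. Then $\norm{h_B}\le JL^\nu$. Let $H_j$ be the sum of the $h_B$ over the cells of colour at most $j$, with $H_0:=0$.

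\emph{The circuit.} For $B$ of colour $j$, let $g_B(t)$ be the evolution of $h_B$ under those terms of $H_{j-1}$ that lie in the $L/2$-neighbourhood of $B$. For $\theta\ge2$, a chain of overlapping terms of $H_{j-1}$ that starts at the support of $h_B$ and leaves this neighbourhood has length at least $\theta^2/4$. The Lieb--Robinson iteration \cite{LR} therefore gives
\begin{equation}\label{LRb}
\|e^{itH_{j-1}}h_Be^{-itH_{j-1}}-g_B(t)\|\le O(L^{2\nu})\sum_{l\ge\theta^2/4}\frac{(2bJ\theta)^l}{l!},
\end{equation}
which is negligible. Let $V_j(t)$ solve $i\dot V_j=\big(\sum_{B\text{ of colour }j}g_B\big)V_j$ with $V_j(0)=I$, and put $U_j:=V_1\cdots V_j$ and $U_0:=I$. Each $V_j$ is a tensor product of unitaries on sets of diameter at most $2L$. So conjugation by $U_j$ or $U_j^*$ enlarges supports by a distance $O(L)$. Differentiation gives
\[
i\dot U_j=(H_j-E_j)U_j,\qquad E_j:=\sum_{B\text{ of colour}\le j}e_B,
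\]
where $e_B:=h_B-U_{l-1}g_BU_{l-1}^*$ if $B$ has colour $l$. Each $e_B$ is supported within distance $O(L)$ of $B$.

We show by induction on the colour that $\norm{e_B}$ is negligible. Let $B$ have colour $j$, and put $Z_s:=U_{j-1}(s)U_{j-1}(t)^*h_BU_{j-1}(t)U_{j-1}(s)^*$. The function $s\mapsto e^{isH_{j-1}}Z_se^{-isH_{j-1}}$ equals $U_{j-1}(t)^*h_BU_{j-1}(t)$ at $s=0$ and $e^{itH_{j-1}}h_Be^{-itH_{j-1}}$ at $s=t$. Its derivative has norm $\norm{[E_{j-1}(s),Z_s]}$. As $Z_s$ is supported within distance $O(L)$ of $B$, only $O(1)$ terms of $E_{j-1}$ contribute, and they are negligible by induction. Together with \eqref{LRb}, this proves the claim for $e_B$.

\emph{The remainder.} Let $U:=U_{2^\nu}$, and let $E$ be the sum of $E_{2^\nu}$ and all long terms. Then $Y(t):=U(t)^*e^{-itH}$ satisfies
\[
i\dot Y=(U^*EU)Y,\qquad e^{itH}Ae^{-itH}=Y(t)^*A'Y(t),\qquad A':=U(t)^*AU(t).
\]
There is a constant $b'$ such that $A'$ is supported on at most $b'|X|$ cells, and each term of $U^*EU$ on at most $b'$ cells. By \eqref{long} and the previous paragraph, the terms meeting a given cell have total norm at most $\delta=O(\theta^{-2})$.

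Expand $Y^*A'Y$ in its Dyson series. The $j$-fold commutator is a sum of operators, each supported on at most $b'(|X|+j)$ cells, with total norm at most $\norm A\prod_{l=0}^{j-1}2\delta b'(|X|+l)$. The time integrals contribute at most $\theta^j/j!$. With $a:=\ell\nu+1$ we have $\theta^{-a}b'L^\nu\le1$ for large $\theta$, and hence
\[
q(e^{itH}Ae^{-itH})\le\norm A\sum_{j\ge0}e^{|X|+j}\frac{(2\delta b'\theta)^j}{j!}\prod_{l=0}^{j-1}(|X|+l)
=\norm A\,e^{|X|}(1-2e\delta b'\theta)^{-|X|}.
\]
Since $\delta\theta\to0$, this is at most $e^{2|X|}\norm A$ for large $\theta$.
\end{proof}

\section{Perturbations of KMS states}\label{app:kms}

With $a,\theta_0$ from Lemma \ref{lem:growth}, fix $\theta\ge\theta_0$ so large that
\begin{equation}\label{theta}
16e^{-\theta}\le\gamma:=\theta^{-a}\le1.
\end{equation}
This is possible because the loss in Lemma \ref{lem:growth} is only polynomial.

Consider a KMS state of a $b$-body interaction with $\norm\Phi_\kappa\le J$. We identify $\A$ with its image in the GNS representation. The representing vector $\Omega$, which we need not normalize, is cyclic and separating for $\A''$. Let $\Delta$ and $\mathcal J$ be its modular operator and modular conjugation. For $A\in\A$, the function $z\mapsto\Delta^zA\Omega$ is continuous on the strip $0\le\operatorname{Re}z\le1/2$, analytic in its interior, and bounded by $\norm A\norm\Omega$. Moreover \cite[Sec.~5.3]{BR},
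\begin{equation}\label{modular}
\Delta^{-it}A\Omega=\tau_t(A)\Omega,\qquad\Delta^{1/2}A\Omega=\mathcal JA^*\mathcal J\Omega,\qquad\mathcal JA^*\mathcal J\in\A'.
\end{equation}

\begin{lemma}\label{lem:strip}
Let $\N$ be a continuous norm on the GNS space such that, for every vector $\xi$,
\begin{align}
\N(B\xi)&\le\norm B\N(\xi),&&B\in\A',\label{N1}\\
\N(\tau_t(A)\xi)&\le e^{\gamma|X|/2}\norm A\N(\xi),&&A\in\A_X,\quad|t|\le\theta.\label{N2}
\end{align}
Then $\N(\Delta^wA\Omega)\le e^{\gamma|X|}\norm A\N(\Omega)$ for all $A\in\A_X$ and $0\le w\le1/2$.
\end{lemma}
\begin{proof}
Assume $\N(\Omega)=1$, and let
\[
C:=\sup\big\{e^{-\gamma|X|}\N(\Delta^wA\Omega):\ X\text{ finite},\ A\in\A_X,\ \norm A\le1,\ 0\le w\le1/2\big\}.
\]
Then $1\le C<+\infty$, and for each $w$ the seminorm $A\mapsto\N(\Delta^wA\Omega)/C$ is $\gamma$-tempered. We have to show that $C=1$.

Fix $A\in\A_X$ with $\norm A\le1$. The function $f(z):=\log\N(\Delta^zA\Omega)$ is subharmonic. Consider it on the rectangle $0\le\operatorname{Re}z\le1/2$, $|\operatorname{Im}z|\le\theta$. By \eqref{modular} we have the following boundary estimates:
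\begin{itemize}
\item $f\le\gamma|X|/2$ on $\operatorname{Re}z=0$, by \eqref{N2};
\item $f\le0$ on $\operatorname{Re}z=1/2$, by \eqref{N1};
\item $f\le\log C+2|X|$ on $|\operatorname{Im}z|=\theta$, by Lemma \ref{lem:growth}.
\end{itemize}
The harmonic function $h(z):=2\cos(\operatorname{Re}z)\cosh(\operatorname{Im}z)/\cosh\theta$ is positive on the rectangle. It is at least $1$ on $|\operatorname{Im}z|=\theta$ and at most $4e^{-\theta}$ on the real segment. By the maximum principle and \eqref{theta},
\[
f(w)\le\gamma|X|/2+4e^{-\theta}(\log C+2|X|)\le\gamma|X|+\tfrac14\log C.
\]
Taking the supremum gives $\log C\le\frac14\log C$. Hence $C=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
Write the GNS space of the given KMS state of $\Phi^0$ as $\hil_\Lambda\otimes\mathcal K$. We regard its vectors $\xi$ as Hilbert--Schmidt operators from $\ol{\mathcal K}$ to $\hil_\Lambda$, so that the reduced density operator on $\Lambda$ is $\xi\xi^*$. Define
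\[
|\xi|_u:=\|\sigma^{-u/2}\xi\|_{2/(1-u)}=\norm{\xi\xi^*}_{u,\sigma}^{1/2},\qquad
\N(\xi):=\inf_{\xi=\xi_0+\xi_1}\big\{|\xi_0|_0+e^{-uy/2}|\xi_1|_u\big\}.
\]
Thus $|\cdot|_0$ is the Hilbert space norm, and $\N$ is a $K$-functional in the sense of interpolation theory \cite{BL}. All these norms are equivalent, since $\hil_\Lambda$ is finite-dimensional.

\emph{Step 1: comparison with $p_u$.} We claim that for a unit vector $\xi$ and $\rho:=\xi\xi^*$,
\begin{equation}\label{Kfun}
p_u(y|\rho\|\sigma)\le\N(\xi)^2\le2p_u(y|\rho\|\sigma).
\end{equation}
If $T$ is feasible for $p_u(y)$ and $\xi=\xi_0+\xi_1$, then $\|T^{1/2}\xi\|_2\le|\xi_0|_0+e^{-uy/2}|\xi_1|_u$ by \eqref{duality}. This is the first inequality. By \eqref{duality} and the minimax theorem, the set of tests being compact and convex,
\[
p_u(y)=\max_{0\le T\le I}\inf_{X_1\ge0}\big\{\Tr(\rho-X_1)T+e^{-uy}\norm{X_1}_{u,\sigma}\big\}
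=\inf_{X_1\ge0}\big\{\Tr(\rho-X_1)_++e^{-uy}\norm{X_1}_{u,\sigma}\big\}.
\]
Given $X_1$, put $X_0:=(\rho-X_1)_+$, $S:=X_0+X_1\ge\rho$ and $\xi_j:=X_jS^{-1}\xi$, with the inverse taken on the support. Then $\xi=\xi_0+\xi_1$ and $\xi_j\xi_j^*\le X_jS^{-1}X_j\le X_j$. Hence $\N(\xi)^2\le2(\Tr X_0+e^{-uy}\norm{X_1}_{u,\sigma})$, which proves \eqref{Kfun}.

\emph{Step 2: the hypotheses of Lemma \ref{lem:strip}.} The commutant $\A'$ acts only on $\mathcal K$, that is, by right multiplication. This gives \eqref{N1}.

For $A\in\A$, let $q_u(A)$ be the operator norm of $A$ with respect to $|\cdot|_u$. Equivalently, it is the norm of $\sigma^{-u/2}A\sigma^{u/2}$ acting on the Schatten class of index $2/(1-u)$. Imaginary powers of $\sigma$ act isometrically on all Schatten classes. Stein interpolation, applied to $z\mapsto\sigma^{-zu'/2}A\sigma^{zu'/2}$, therefore gives
\begin{equation}\label{stein}
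q_u(A)\le\norm A^{1-u/u'}q_{u'}(A)^{u/u'},\qquad0<u\le u'<1.
\end{equation}
If $\bL=\Lambda$, then $q_u(A)=\|\sigma^{-u/2}A\sigma^{u/2}\|$. In that case we use this formula to define $q_u$ for all $u>0$, and \eqref{stein} holds without the restriction $u'<1$, by the three lines theorem.

Let $u_1:=1/(2bd^{2b}M)$, which is less than $1$ if $M\ge1$. Expanding $A\in\A_X$ in the matrix units of $\A_{X\cap\Lambda}$ writes it as a sum of at most $d^{2|X|}$ products of a left and a right multiplication, each of norm at most $\norm A$. So the operator norm on any Schatten class is a $(2\log d)$-tempered seminorm on $\A$. By \eqref{comm} with $z=u_1/2$,
\[
q_{u_1}(A)\le(2d^2)^{|X|}\norm A,\qquad A\in\A_X.
\]
By \eqref{stein}, $q_{u_2}$ is $\gamma$-tempered for $u_2:=\gamma u_1/\log(2d^2)$. Lemma \ref{lem:growth} gives $q_{u_2}(\tau_t(A))\le e^{2|X|}\norm A$ for $|t|\le\theta$. A second application of \eqref{stein} gives $q_u(\tau_t(A))\le e^{\gamma|X|/2}\norm A$ whenever
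\[
u\le\frac{\gamma u_2}4=\frac cM,\qquad c:=\frac{\gamma^2}{8bd^{2b}\log(2d^2)}.
\]
Since $\N(B\xi)\le\max\{\norm B,q_u(B)\}\N(\xi)$ for $B\in\A$, this proves \eqref{N2} for the dynamics of every $b$-body interaction with $\norm\Phi_\kappa\le J$.

\emph{Step 3: perturbation.} Let $V:=\sum_X(\Phi^1(X)-\Phi^0(X))\in\A$. Let $\Omega_0$ be the unit GNS vector and $\Delta_0$ its modular operator. We use Araki's perturbation theory (\cite{Araki}, \cite[Sec.~5.4.1]{BR}, \cite{DJP}). For $0\le s\le1$, the vector $\Omega_s:=e^{(\log\Delta_0-sV)/2}\Omega_0$ is cyclic and separating for $\A''$, and after normalization it defines a KMS state of $(1-s)\Phi^0+s\Phi^1$. Let $\Delta_s$ be its modular operator. The map $s\mapsto\Omega_s$ is analytic, and the chain rule for perturbations together with the first-order term of the perturbation series gives
\[
\frac d{ds}\Omega_s=-\int_0^{1/2}\Delta_s^wV\Omega_s\,dw.
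\]
For finite $\bL$ this is Duhamel's formula for the square root of the unnormalized Gibbs state.

Apply Lemma \ref{lem:strip} to $\Omega_s$ and to each term of $V$. We obtain
\[
\N(\dot\Omega_s)\le\tfrac12e^bW\N(\Omega_s),\qquad|\dot\Omega_s|_0\le\tfrac12W|\Omega_s|_0.
\]
Hence $\log\N(\Omega_s/|\Omega_s|_0)^2$ changes by at most $(e^b+1)W$ between $s=0$ and $s=1$. The dynamics of $\Phi^1$ leaves $\A_\Lambda$ invariant, and acts on it by the local Hamiltonian. So every KMS state of $\Phi^1$ restricts to $\rho^1$ on $\Lambda$. The assertion now follows from \eqref{Kfun}.
\end{proof}

\end{document}
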